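# Local maxima of cascade point-process likelihoods: an exact condition and an exact worst-case bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of a linear–nonlinear Poisson cascade has no non-global local maxima, for any data, if the nonlinearity is convex and log-concave (Paninski 2004). We turn this sufficient condition into a classification. Suppose that $m$ unconstrained filters act on an input of dimension $d>m$. Let the nonlinearity $f_\theta$ be continuous and non-constant, with a mild differentiability property in the fitted parameter $\theta$. Then non-global local maxima are absent for all data if and only if $f_\theta(u)=h(a(\theta)\cdot u+b(\theta))$, where $h$ is one fixed convex, log-concave function and $b$ has no non-global local extrema. The restriction $d>m$ cannot be relaxed. We also treat models that do have local maxima. For a fixed, positive, continuously differentiable nonlinearity and $d\ge 2m$, we give a necessary and sufficient condition for every local maximum, on every data set, to have deviance within a factor $R$ of the optimum. At $R=1$ this is convexity and log-concavity.

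## 1. Introduction

A statistical model of neural responses is useful only if it can be fitted reliably. Cascade models, in which a few linear filters feed a nonlinearity that sets the rate of a point process, are usually fitted by ascending the likelihood. We would therefore like to know which of them can trap an ascent algorithm, and how much is lost when this happens.

The standard answer is due to Paninski (2004). If the nonlinearity is convex and log-concave, jointly in its argument and its parameters, then the log-likelihood is concave and every local maximum is global. This condition is restrictive: it excludes saturation, adjustable shapes and any real use of a second filter. Since concavity is much stronger than the absence of bad local maxima, one might hope to recover some of these models by a finer argument. Paninski noted that the condition is not necessary, and expected it to be nearly so, but proved no converse.

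Related work is of three kinds. The first asks when a log-likelihood is concave (Wedderburn 1976, Pratt 1981; see Sablica *et al* (2026) for a recent classification in categorical regression), which leaves non-concave models undecided. The second constructs bad local optima, for a logistic unit under squared error (Auer *et al* 1996) and for networks with broad classes of activation functions (Yun *et al* 2019, Ding *et al* 2019, Christof and Kowalczyk 2022). The third gives guarantees without convexity, either for suitable random data (Mei *et al* 2018) or up to a constant factor in squared error (Frei *et al* 2020, Diakonikolas *et al* 2022). To our knowledge, no earlier work gives a necessary and sufficient condition for the cascade likelihood.

Here we give two such conditions. Theorem 1 identifies the models that have no non-global local maxima for any data. It assumes that the filters are unconstrained and fewer than the input dimensions, and that the nonlinearity is continuous and mildly regular in its parameters; kinks and zeros are allowed. Theorem 2 gives the exact worst-case ratio between the deviance at a local maximum and the best deviance. It applies to every fixed, positive, continuously differentiable nonlinearity, when the input dimension is at least twice the number of filters.

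## 2. The model, the likelihood and the deviance

The firing rate given an input $x\in\mathbb R^d$ is $f_\theta(Kx)$. The matrix $K$ ranges over all $m\times d$ matrices, and $\theta$ ranges over a finite-dimensional convex set $\Theta$, which may be a single point. The interior of $\Theta$ is taken within its affine hull. We assume throughout:

- **(A1)** $f_\theta(u)\ge0$ is jointly continuous on $\Theta\times\mathbb R^m$, and no $f_\theta$ is constant.
- **(A2)** For every smooth, compactly supported test function $\varphi$, the map $\theta\mapsto\int\varphi(u)f_\theta(u)\,du$ is $C^1$ on the interior of $\Theta$.

Assumption (A2) is vacuous if there is no $\theta$. It holds if $\partial f/\partial\theta$ exists and is continuous. It also holds for offsets, $f_\theta(u)=f(u+\theta)$, with any continuous $f$.

The log-likelihood of spikes at times $\tau_j$ is

$$L(K,\theta)=\sum_j\log f_\theta(Kx(\tau_j))-\int f_\theta(Kx(\tau))\,d\tau. \tag{1}$$

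A *local maximum* is a point at which $L$ is finite and is not exceeded nearby. It is *spurious* if $L$ is larger somewhere else.

By an *experiment* we mean finitely many inputs $x_i\in\mathbb R^d$, each held for a time $T_i>0$ and evoking an integer number $n_i\ge0$ of spikes. Write $y_i=n_i/T_i$. Then $L$ is a constant minus

$$D(K,\theta)=\sum_iT_i\,\ell_{y_i}\big(f_\theta(Kx_i)\big),\qquad \ell_y(\lambda)=\lambda-y-y\log(\lambda/y),\qquad \ell_0(\lambda)=\lambda. \tag{2}$$

We call $D$ the deviance, omitting the customary factor of two. Each $\ell_y$ is continuous from $[0,\infty)$ into $[0,\infty]$ and vanishes only at $\lambda=y$.

## 3. The exact likelihood condition

Let $\mathcal F$ be the class of non-constant, nondecreasing, convex, log-concave functions $h:\mathbb R\to[0,\infty)$. Examples are $e^u$, $\log(1+e^u)$ and $\max(u,0)^\alpha$ with $\alpha\ge1$.

**Condition.** *There are a single $h\in\mathcal F$ and continuous maps $a:\Theta\to\mathbb R^m\setminus\{0\}$ and $b:\Theta\to\mathbb R$ such that*

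$$f_\theta(u)=h\big(a(\theta)\cdot u+b(\theta)\big). \tag{3}$$

*Moreover, every local maximum of $b$ is a global maximum, and every local minimum of $b$ is a global minimum.*

**Theorem 1.** *Assume (A1) and (A2). The Condition implies that the likelihood (1) has no spurious local maxima, for any $d$ and any data. Conversely, if $d\ge m+1$ and no experiment has a spurious local maximum, then the Condition holds.*

Thus, when $d>m$, every model that is safe for all data is a reparametrization of one of Paninski's concave models. In particular, a fixed continuous nonlinearity is safe exactly when it is convex and log-concave.

Sufficiency is a short extension of the concavity argument, and we give it now. Necessity is proved in sections 5 and 6.

**Proof of sufficiency.** By (3), $L$ is a concave function of $k=K^{\mathsf T}a(\theta)$ and $b=b(\theta)$. Suppose that $L$ is finite at $(K_0,\theta_0)$ and larger at $(K_1,\theta_1)$. Let $(k_s,b_s)$, $0\le s\le1$, be the segment joining their images. By concavity, every point with $s>0$ has larger likelihood than $(k_0,b_0)$.

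We can choose $\theta_n\to\theta_0$ and positive $s_n\to0$ with $b(\theta_n)=b_{s_n}$. If $b_1=b_0$, take $\theta_n=\theta_0$. If $b_1>b_0$, use the fact that $\theta_0$ is not a local maximum of $b$. The case $b_1<b_0$ is symmetric. Now put

$$K_n=K_0+\frac{a(\theta_n)\big(k_{s_n}-K_0^{\mathsf T}a(\theta_n)\big)^{\mathsf T}}{|a(\theta_n)|^2}.$$

Then $K_n\to K_0$, and $(K_n,\theta_n)$ has image $(k_{s_n},b_{s_n})$. Hence $(K_0,\theta_0)$ is not a local maximum. □

We will also need the following facts, which are essentially in section 3 of Paninski (2004).

**Lemma 1.** *A non-constant, convex, log-concave $g:\mathbb R^m\to[0,\infty)$ has the form $h(a\cdot u)$ with $h\in\mathcal F$ and $|a|=1$. Each $h\in\mathcal F$ maps $\{h>0\}$ onto $(0,\infty)$ with a continuous, strictly positive derivative.*

**Proof.** For $\inf g<c<\sup g$, the sets $\{g\le c\}$ and $\{g>c\}$ are complementary and convex, so they are half-spaces. They are nested as $c$ varies, so they share a normal $a$. This gives the stated form.

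Convexity makes $h$ unbounded, and log-concavity makes its infimum zero. Where $h>0$, the two properties give opposite inequalities between the one-sided derivatives. So $h$ is differentiable there and, being convex, is $C^1$. If $(\log h)'$ vanished at some point, concavity would make $h$ bounded. □

We call the inverse $\gamma:(0,\infty)\to\{h>0\}$ the *link* of $h$. It determines $h$.

## 4. Examples

The Condition admits models that are not jointly convex, such as $h(\theta u)$ with $\theta>0$, or $h(u+\sin\theta)$ with $\theta\in\mathbb R$. When $d>m$, each of the following models has spurious local maxima for some experiment:

- any bounded nonlinearity, and any nonlinearity with a positive lower bound;
- subunit models such as $e^{u_1}+e^{u_2}$ or $\max(u_1,0)+\max(u_2,0)$, and the energy model $|u|^2$;
- $\max(u,0)^\theta$ with a fitted exponent $\theta\ge1$;
- $\theta\log(1+e^u)$ with a fitted gain $\theta>0$.

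In the last two examples every individual $f_\theta$ belongs to $\mathcal F$. They fail because (3) requires the links to be affine functions of one another. Neither $\lambda^{1/\theta}$ nor $\log(e^{\lambda/\theta}-1)$ has this property.

The dimension in theorem 1 is the best possible for every $m$.

**Proposition 1.** *If $d\le m$ and $h\in\mathcal F$, the model $f(u)=h(|u|^2)$ violates the Condition but has no spurious local maxima.*

**Proof.** A non-constant even function cannot have the form (3). For the second claim we use the factorization idea familiar from Burer and Monteiro (2005). The likelihood is a concave function of $M=K^{\mathsf T}K$. Since $d\le m$, we can write $K=OM^{1/2}$, where $O$ has orthonormal columns. If $M'$ has larger likelihood, the continuous path $O((1-s)M+sM')^{1/2}$ improves on $K$ for every $s\in(0,1]$. □

## 5. Constructing experiments with local maxima

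Proposition 1 shows that non-concavity alone will not prove the converse. We have to produce a point that cannot be improved in any direction of $(K,\theta)$. We do this by removing redundant parameters and then using long stimulus presentations to hold most of the others in place.

Fix $\nu$ with $1\le\nu\le d-m$. We use only inputs $x=(u,t)$ with $u\in\mathbb R^m$ and $t\in\mathbb R^\nu$, any further coordinates being zero. If the leading $m\times m$ block $A$ of $K$ is invertible, then $Kx=A(u+Wt)$ for an $m\times\nu$ matrix $W$ that depends continuously on $K$.

**Lemma 2.** *The following holds for a dense set of pairs $(\theta_0,A_0)$ with $A_0$ invertible. Put $g(u)=f_{\theta_0}(A_0u)$, and let $E$ be the orthogonal complement of the space of directions along which $g$ is constant. There are functions $G_z(u)$, jointly continuous and indexed by $z$ in an open Euclidean ball about $0$, such that:*

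*(a) Each $G_z$ has the form $f_\theta(A\,\cdot)$, and $G_z=g$ if and only if $z=0$.*

*(b) Consider the reduced model with rates $G_z(u+Wt)$, where the columns of $W$ lie in $E$. Each point $(z,W)$ has the same rates as some point of the full model. For any experiment on these inputs, if $(z,W)$ is a local minimum of the reduced deviance, then this point is a local minimum of $D$.*

**Proof.** Write $\xi=(\theta,A)$, with $\theta$ interior and $A$ invertible. Put $g_\xi(u)=f_\theta(Au)$ and $I_\varphi(\xi)=\int\varphi g_\xi$.

Each $I_\varphi$ is $C^1$. Indeed, $I_\varphi=\int\varphi_Af_\theta$ with $\varphi_A(v)=|\det A|^{-1}\varphi(A^{-1}v)$, so the $A$-derivatives exist and are continuous. The $\theta$-derivatives exist by (A2). Their joint continuity follows from the Banach–Steinhaus theorem for distributions (Hörmander 1990, theorem 2.1.8). That theorem says that if distributions $\Lambda_n$ converge on every test function, then their limit $\Lambda$ is a distribution, and $\Lambda_n(\varphi_n)\to\Lambda(\varphi)$ whenever $\varphi_n\to\varphi$ as test functions.

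Let $E_\xi$ be the span of the vectors $\int g_\xi\nabla\varphi$. Then $E_\xi^\perp$ is the space of directions along which $g_\xi$ is constant. The dimensions of $E_\xi$ and of $\operatorname{span}_\varphi\nabla I_\varphi(\xi)$ are bounded, integer-valued and lower semicontinuous. Both are therefore locally constant on a dense open set. Take $\xi_0=(\theta_0,A_0)$ in that set.

Choose test functions $\varphi_j$ for which the $\nabla I_{\varphi_j}(\xi_0)$ form a basis of the second span. Put $z_j=I_{\varphi_j}(\xi)-I_{\varphi_j}(\xi_0)$, and complete $z$ to $C^1$ coordinates $(z,z')$ on a small product of balls. There, each $\nabla I_\varphi$ is a combination of the $\nabla z_j$, so $I_\varphi$ does not depend on $z'$. Hence $g_\xi$ depends only on $z$, and we call it $G_z$. Since $G_z$ determines $z$, (a) follows.

Near $\xi_0$, the space $E_\xi$ has a basis that is continuous in $\xi$. After shrinking the neighborhood, the projection $P_\xi$ onto $E=E_{\xi_0}$ along $E_\xi^\perp$ is therefore defined and continuous. The map $(\xi,W)\mapsto(z,P_\xi W)$ is continuous, preserves rates, and takes an open set of full parameters onto the reduced parameter space. Any preimage of a local minimum under such a map is a local minimum, which proves (b). □

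The next lemma is a version of the usual penalty argument. A minimum over the empty set is $+\infty$.

**Lemma 3.** *Let $N$ be a compact set of reduced parameters, $\omega^*$ a point of the full model, and $X$ a set of inputs $(u,t)$. Let $S$ consist of the points of $N$ whose rates agree with those of $\omega^*$ throughout $X$. Let $F$ be a finite sum of the form (2) on inputs $(u,t)$, with arbitrary real $T_i>0$ and $y_i\ge0$. If $R\ge1$ and*

$$R\,F(\omega^*)<\min_SF<\min_{S\cap\partial N}F, \tag{4}$$

*then some experiment has a local maximum whose deviance exceeds $R\,D(\omega^*)$.*

**Proof.** Choose $c_1$ strictly between the first two quantities in (4), and a finite $c_2$ strictly between the last two. The compact set

$$C=\{\omega\in N:F\le c_1\}\cup\{\omega\in\partial N:F\le c_2\}$$

does not meet $S$. By compactness, finitely many inputs in $X$ distinguish every point of $C$ from $\omega^*$. Let $P$ be the sum (2) over these inputs, with unit durations and with the rates of $\omega^*$ as the $y_i$. Then $P$ vanishes on $S$ and at $\omega^*$, and is bounded away from zero on $C$.

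For large $M$, the function $D=F+MP$ exceeds $c_2$ on $C$. Consequently

$$R\,D(\omega^*)<\min_ND<\min_{\partial N}D.$$

Multiply each duration by a factor in $[1,1+\epsilon]$ so that $T_iy_i$ becomes rational. All terms are non-negative, so the inequalities survive for small $\epsilon$. A common rescaling then makes the spike counts integers. The minimum of $D$ over $N$ is finite and is attained in the interior, so lemma 2(b) applies. □

## 6. Necessity of the condition

Assume that $d\ge m+1$ and that no experiment has a spurious local maximum. Take $\nu=1$, so that $W$ is a single vector $w\in E$, and fix $g$ as in lemma 2. We show in turn that every $f_\theta$ is convex and log-concave, that all the $f_\theta$ share one shape, and that $b$ has the stated property.

### 6.1. Convexity and log-concavity

Let $U=\{g>0\}$. We will twice use the following observation:

$$\text{if }v\in E\text{ and }g\text{ is locally constant along }v\text{ throughout }U,\text{ then }v=0. \tag{5}$$

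To see this, take a line with direction $v$. On each component of its intersection with $U$, the function $g$ is a positive constant. By continuity such a component has no endpoint. Thus $g$ is constant on every such line, and $v\in E^\perp$.

Let $\mathcal C$ be the cone of functions of $w\in E$ generated by the real constants and by the functions $g(u+tw)$ and $-\log g(u+tw)$, for $u\in\mathbb R^m$ and $t\in\mathbb R$.

A *trap* for a function $F$ in a nonzero subspace $V\subseteq E$ is a compact set $H\subset V$ and a point $w^*\in V$ such that $F$ is finite and continuous on $H\cup\{w^*\}$ and

$$F(w^*)<\min_HF<\min_{\partial H}F.$$

The boundary is taken in $V$. Call $V$ *clean* if no member of $\mathcal C$ has a trap in $V$. The inequalities are strict, so in a clean subspace the same is true of uniform limits of members of $\mathcal C$ on $H\cup\{w^*\}$. Call a real function on $V$ *attainable* if it is such a limit on every compact subset of $V$.

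*Step 1: $E$ is clean.* Up to a constant, $\epsilon g-c\log g$ equals $\epsilon\,\ell_{c/\epsilon}(g)$. So a trap for a member of $\mathcal C$ gives a trap for a sum (2) evaluated at $z=0$. Apply lemma 3 with $R=1$, $X=\{(u,0):u\in\mathbb R^m\}$, $\omega^*=(0,w^*)$ and $N=\{|z|\le\epsilon\}\times H$. By lemma 2(a), $S=\{0\}\times H$. Thus (4) holds and there is a spurious local maximum, contrary to assumption.

*Step 2: linear functions and Hessians are attainable.* Let $\rho$ be a smooth, compactly supported probability density. Put $p=\rho*g$ and $q=-\rho*\log g$, the latter on the open set $\{u:u-\operatorname{supp}\rho\subset U\}$. Riemann sums approximate $p(u+tw)$ and $q(u+tw)$ by members of $\mathcal C$, uniformly on compact sets where they are defined.

First differences and symmetric second differences, with $t\to0$, show that the following functions are attainable on $E$:

$$\pm\nabla p(u)\cdot w,\qquad w^{\mathsf T}\nabla^2p(u)\,w,\qquad w^{\mathsf T}\nabla^2q(u)\,w.$$

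As $\rho$ and $u$ vary, the vectors $\nabla p(u)$ span $E$. Hence every linear function is attainable. Let $\mathcal Q$ be the convex cone of attainable quadratic forms on $E$.

*Step 3: $\mathcal Q$ contains a positive definite form $Q_0$.* Suppose not, and separate $\mathcal Q$ from the open cone of positive definite forms. This gives a nonzero positive semidefinite matrix $\sum_jv_jv_j^{\mathsf T}$, with $v_j\in E$ and $v_1\ne0$, such that $\sum_jQ(v_j)\le0$ for every $Q\in\mathcal Q$.

Write $\Delta=\sum_j\partial_{v_j}^2$. Then $\Delta p\le0$ and $\Delta q\le0$. The second inequality gives $\Delta e^{-q}\ge e^{-q}(\partial_{v_1}q)^2$. For a test function $\psi\ge0$ supported in $U$, let $\rho$ shrink to the origin:

$$\int\psi\,e^{-q}(\partial_{v_1}q)^2\le\int e^{-q}\Delta\psi\;\longrightarrow\;\int g\,\Delta\psi=\lim\int\psi\,\Delta p\le0.$$

Since $e^{-q}\to g>0$ locally uniformly in $U$, it follows that $\partial_{v_1}q\to0$ locally in $L^2(U)$. So $\partial_{v_1}\log g=0$ in $U$ as a distribution, contradicting (5).

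*Step 4: cleanness passes to null spaces.* Suppose that $V$ is clean and that $Q\in\mathcal Q$ is non-negative on $V$, with null space $V'\ne0$ in $V$. We claim that $V'$ is clean.

Otherwise some $F\in\mathcal C$ has a trap $(H,w^*)$ in $V'$. Let $H'$ be a closed ball about zero in a complement of $V'$ in $V$, small enough that $F$ is finite on $H\times H'$. As $M\to\infty$, the minima of $F+MQ$ over $H\times H'$ and over its boundary tend to $\min_HF$ and $\min_{\partial H}F$, respectively. The value at $w^*$ does not change. For large $M$ this is a trap in $V$, which is impossible.

*Step 5: every form in $\mathcal Q$ is non-negative.* Suppose that $Q_1\in\mathcal Q$ takes a negative value. Among the clean subspaces on which it does so, choose $V$ of least dimension. Let $-c<0$ be the least eigenvalue of $Q_1$ relative to $Q_0$ on $V$. Step 4, applied to $Q_1+cQ_0$, and the minimality of $V$ give $Q_1=-cQ_0$ on $V$.

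Now let $Q\in\mathcal Q$ have least eigenvalue $\mu$ relative to $Q_0$ on $V$. Whatever the sign of $\mu$, the form $Q-\mu Q_0$ agrees on $V$ with a member of $\mathcal Q$. Step 4 and minimality give $Q=\mu Q_0$ on $V$. In particular, $-Q$ is attainable on $V$ for every $Q\in\mathcal Q$.

We may therefore subtract from $p(u+tw)$ or $q(u+tw)$ its Taylor polynomial of degree two, divide by $t^3$, and let $t\downarrow0$. This shows that the cubic Taylor term $\chi(w)$ is attainable on $V$. If $\chi$ were nonzero on $V$, then $Q_0+\chi$ would have a strict local minimum at zero and be unbounded below, which gives a trap.

So the third derivatives of $p$ and $q$ along any $v\in V$ vanish. Let $\rho$ shrink. Along $v$, both $g$ and $\log g$ are then locally polynomials of degree at most two in $U$. Comparing degrees in $g'=g\,(\log g)'$ forces $g'=0$. By (5), $V=0$, a contradiction.

*Step 6: conclusion.* By steps 2 and 5, $g$ is convex and $-\log g$ is locally convex in $U$. Fix $u\in U$ and a local subgradient $\zeta$ of $-\log g$ at $u$; necessarily $\zeta\in E$. For $\epsilon>0$, the function $-\log g(u+w)-\zeta\cdot w+\epsilon Q_0(w)$ has a strict local minimum at zero. Since $E$ is clean, this minimum is global. Letting $\epsilon\to0$ gives

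$$-\log g(v)\ge-\log g(u)+\zeta\cdot(v-u)\qquad\text{for all }v\in U. \tag{6}$$

If $u\in U$ lies between $v_0,v_1\in U$, then (6) gives $g(u)\ge\min(g(v_0),g(v_1))$. By continuity, the segment from $v_0$ to $v_1$ cannot leave $U$. Thus $U$ is convex, and (6) shows that $g$ is log-concave.

Hence $f_{\theta_0}$ is convex and log-concave for a dense set of $\theta_0$. Both properties pass to pointwise limits, so they hold for every $f_\theta$.

### 6.2. The shape cannot depend on $\theta$

By lemma 1, $g(u)=h(a\cdot u)$ with $|a|=1$. The space $E$ is spanned by $a$, so the reduced rates are $G_z(u+twa)$ with $w$ now a scalar.

Take any $\theta_1\in\Theta$ and write $f_{\theta_1}(u)=h_1(a_1\cdot u)$. Let $\gamma$ and $\gamma_1$ be the links of $h$ and $h_1$, and put

$$\gamma_w=(1-w)\gamma+w\gamma_1,\qquad c(\lambda)=\frac{\gamma_1'(\lambda)}{\gamma'(\lambda)}-1>-1.$$

We claim that $c$ is constant. If not, it takes three distinct values $c_j=c(\lambda_j)$. The functions $1/(1+c_jw)$ are linearly independent, so their numerators over the common denominator span the quadratic polynomials. We can therefore choose real $\beta_j$ with

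$$\Psi(w):=\sum_{j=1}^3\frac{\beta_jw}{1+c_jw}=\frac{w^2(1-2w)}{\prod_j(1+c_jw)}.$$

Then $\Psi(1)<0=\Psi(0)$. Fix a small $\epsilon$ such that each $1+c_jw$ is positive on $[-\epsilon,1]$ and $\Psi(w)>0$ for $0<|w|\le\epsilon$.

Let $\omega^*$ have parameter $\theta_1$ and filters chosen to give the rate $h_1(a\cdot u+t)$. Put

$$N=\{|z|\le\epsilon,\ |w|\le\epsilon\},\qquad X=\{(u,t):a\cdot u=\gamma(\lambda),\ t=\gamma_1(\lambda)-\gamma(\lambda)\text{ for some }\lambda>0\}.$$

The rate of $\omega^*$ at such an input is $\lambda$. Hence a point $(z,w)\in N$ belongs to $S$ exactly when, for every $\lambda>0$,

$$G_z(u)=\lambda\quad\text{whenever}\quad a\cdot u=\gamma_w(\lambda). \tag{7}$$

The origin belongs to $S$, and it is the only point of $S$ with $w=0$. Indeed, in that case (7) gives $G_z=g$ on $U$. If $U$ is a half-space, then $G_z$ vanishes on its boundary by continuity, and beyond the boundary by log-concavity. So $G_z=g$ and $z=0$. It follows that $\Psi$ is bounded away from zero on the compact set $S\cap\partial N$.

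For small $\eta>0$, present the following three inputs for unit time each, with no spikes:

$$u_j=\gamma(\lambda_j)\,a,\qquad t_j=\gamma_1(\lambda_j)-\gamma(\lambda_j)+\eta\beta_j\gamma'(\lambda_j).$$

We have

$$a\cdot u_j+t_jw=\gamma_w(\lambda_j)+\eta\beta_j\gamma'(\lambda_j)w,\qquad \gamma_w'(\lambda_j)=\gamma'(\lambda_j)(1+c_jw)>0.$$

Invert $\gamma_w$ near $\lambda_j$ and use (7). The $j$th rate is $\lambda_j+\eta\beta_jw/(1+c_jw)+o(\eta)$, uniformly on $S$. The same formula holds at $\omega^*$ with $w=1$. The deviance of the three inputs is therefore

$$F=\sum_j\lambda_j+\eta\Psi(w)+o(\eta).$$

For small $\eta$ this satisfies (4) with $R=1$, and lemma 3 gives a contradiction.

Thus $c$ is constant, so $\gamma_1$ is an increasing affine function of $\gamma$. Equivalently, $h_1$ is $h$ composed with an increasing affine map. Since $\theta_1$ was arbitrary, (3) follows. The maps $a(\theta)$ and $b(\theta)$ are continuous, because they can be recovered locally from $\gamma(f_\theta(u))$ at $m+1$ affinely independent points where the rate is positive.

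### 6.3. The offset

Suppose that $\theta_0$ is a local maximum of $b$ and that $b_1=b(\theta_1)>b(\theta_0)$. Choose $k_1$ so that $y_j=h(b_1+jk_1)>0$ for $j=1,2$. Present the inputs $x_j=(j,0,\dots,0)$ for times $1/y_j$, with one spike each. The deviance is

$$\Phi(b,k)=\sum_{j=1}^2y_j^{-1}\ell_{y_j}\big(h(b+jk)\big),$$

where $b=b(\theta)$, and $k=a(\theta)\cdot Kx_1$ can take any real value.

The profile $\Pi(b)=\min_k\Phi(b,k)$ is finite, attained and convex, and it vanishes only at $b_1$. It is therefore strictly decreasing on $(-\infty,b_1]$. Choose $K_0$ attaining $\Pi(b(\theta_0))$. For $\theta$ near $\theta_0$ and all $K$,

$$D(K,\theta)\ge\Pi(b(\theta))\ge\Pi(b(\theta_0))=D(K_0,\theta_0)>0.$$

Zero deviance is attained at $\theta_1$, so $(K_0,\theta_0)$ is a spurious local maximum. Local minima of $b$ are handled symmetrically. This completes the proof of theorem 1. □

## 7. Extension to models with local maxima

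When the Condition fails, we can still ask how poor a local maximum may be. In this section there is no $\theta$, and $f:\mathbb R^m\to(0,\infty)$ is non-constant and $C^1$. For $u,v\in\mathbb R^m$, write

$$r=\frac{f(v)}{f(u)},\qquad s=\nabla\log f(u)\cdot(v-u).$$

Convexity and log-concavity say exactly that $\log r\le s\le r-1$ for all $u,v$. The following family of conditions relaxes this pair of inequalities.

**Condition $C(R)$.** *There is a constant $B\ge0$ such that, for all $u,v$,*

$$1+Bs+(R-1)\exp\left(\frac{R\log r-Bs}{R-1}\right)\le Rr\qquad\text{if }R>1,$$

*or $\log r\le Bs\le r-1$ if $R=1$.*

At $R=1$, letting $v\to u$ forces $B=1$, and we recover Paninski's condition.

### 7.1. The exact worst-case ratio

**Theorem 2.** *Let $f$ be positive, non-constant and $C^1$, let $d\ge2m$, and let $R\ge1$. Then every local maximum $\hat K$ of every experiment satisfies*

$$D(\hat K)\le R\,\inf_KD(K) \tag{8}$$

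*if and only if $C(R)$ holds. Sufficiency holds for every $d$, and also when $K$ is restricted to a convex set. In that case $C(R)$ is needed only for the values $u,v$ that the $Kx_i$ can take.*

The sufficiency argument sums a pointwise inequality against a first-order condition. This device is the one used in the 'local smoothness' bounds for games of Roughgarden and Schoppmann (2015). For necessity we must also turn a failure of the inequality into an actual local maximum.

**Proof.** First, $C(R)$ with constant $B$ is equivalent to

$$\ell_y(f(u))+B\,(f(u)-y)\,s\le R\,\ell_y(f(v))\qquad\text{for all }u,v\text{ and all }y\ge0. \tag{9}$$

To check this, scale the rates so that $f(u)=1$. The right side minus the left side is then

$$(R-1)(y\log y-y)-y(R\log r-Bs)+Rr-1-Bs,$$

and minimizing over $y$ gives $C(R)$.

*Sufficiency.* Put $u_i=\hat Kx_i$ and $v_i=Kx_i$. The derivative of $D$ at $\hat K$ towards $K$ is $\sum_iT_i(f(u_i)-y_i)s_i$, and it is non-negative. Summing (9) with weights $T_i$ gives $D(\hat K)\le R\,D(K)$.

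*Necessity.* Assume (8) for all experiments. Since $C(R)$ is unchanged by an invertible linear change of variables, we may work with $g=f(A_0\,\cdot)$ from lemma 2. Here $E$ is the span of the gradients of $g$.

We first show that $g(u)=h(a\cdot u)$ with $h$ nondecreasing. Take $\nu=m$, let $\omega^*$ have rate $g(u+t)$, and put

$$X=\{(u,t):g(u+t)=g(u)\}.$$

The reduced point $(0,0)$ agrees with $\omega^*$ on $X$. Every reduced point that does so has $z=0$, because $X$ contains all inputs $(u,0)$.

Suppose that $(0,0)$ is isolated among these points, so that $S=\{(0,0)\}$ for a small ball $N$. Let $F$ consist of one input with $g(u+t)\ne g(u)$ and $y=g(u+t)$. Then $F(\omega^*)=0<F(0,0)$, and lemma 3 contradicts (8).

So there are nonzero $W_n\to0$, with columns in $E$, such that $g(u+W_nt)=g(u)$ on $X$. A limit point $W$ of $W_n/\|W_n\|$ satisfies

$$\nabla g(u)\cdot W(v-u)=0\quad\text{whenever }g(v)=g(u). \tag{10}$$

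Choose $\zeta\ne0$ in the range of $W$. Since $\zeta\in E$, the open set $\Omega=\{\partial_\zeta g\ne0\}$ is non-empty. For $u\in\Omega$, (10) confines the level set through $u$ to a hyperplane. The function $g-g(u)$ takes both signs and has no zeros off this hyperplane. It therefore has opposite signs on the two sides, and vanishes on the whole hyperplane.

Distinct level sets are disjoint, so these hyperplanes have a common unit normal $a$. On $\Omega$ the gradient is parallel to $a$, so $a\cdot\zeta\ne0$. For $u\in\Omega$ and $v\perp a$, we have $g(u+v+\epsilon\zeta)=g(u+\epsilon\zeta)$ for small $\epsilon$. Hence $\partial_\zeta g(u+v)=\partial_\zeta g(u)$. Thus $\Omega$ is invariant under translations in $a^\perp$, and the same identity holds off $\Omega$, where both sides vanish. Integrating along $\zeta$ from one of the level hyperplanes gives $g(u)=h(a\cdot u)$.

Wherever $h'(x)>0$, the sign argument above shows that $h<h(x)$ everywhere to the left of $x$ and $h>h(x)$ everywhere to the right. The reverse holds wherever $h'(x)<0$. Both cannot occur, so $h$ is monotone. Changing the sign of $a$ if necessary, we take it to be nondecreasing.

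Now take $\nu=1$. Given finitely many triples $(u_i,v_i,y_i)$ and weights $T_i>0$, use the inputs $(u_i,t_i)$ with $t_i=a\cdot(v_i-u_i)$. At $z=0$ their deviance is

$$F(w)=\sum_iT_i\,\ell_{y_i}\big(h(a\cdot u_i+t_iw)\big).$$

We claim that $\delta:=F'(0)>0$ and $F(0)>R\,F(1)$ cannot both hold. If they do, add the input $(0,-n)$ for a time $c/n$, with no spikes. This gives $F_n(w)=F(w)+(c/n)h(-nw)$. As $n\to\infty$, monotonicity gives $F_n(1)\to F(1)$, and locally uniformly in $\tau$,

$$n\big(F_n(\tau/n)-F(0)\big)\to\psi(\tau):=\delta\tau+c\,h(-\tau).$$

Choose $\tau_1<\tau_2$ with $h(-\tau_1)>h(-\tau_2)$. Take $c$ large enough that $\psi(\tau_1)>\psi(\tau_2)$, and then $\tau_3>\tau_2$ with $\psi(\tau_3)>\psi(\tau_2)$. For large $n$, the minimum of $F_n$ on $H=[\tau_1/n,\tau_3/n]$ is below both endpoint values and above $R\,F_n(1)$. Lemma 3, with $X=\{(u,0)\}$, $\omega^*=(0,1)$ and $N=\{|z|\le\epsilon\}\times H$, then contradicts (8).

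The claim says that the convex cone generated by the planar vectors

$$\Big((g(u)-y)\,s,\ \ \ell_y(g(u))-R\,\ell_y(g(v))\Big),$$

with $s$ computed from $g$, misses the open positive quadrant. By separation, some nonzero $(B_1,B_2)$ with non-negative entries has non-positive inner product with all of these vectors. The first coordinate can be positive, so $B_2>0$. Taking $B=B_1/B_2$ gives (9). □

### 7.2. Evaluating the ratio

Take $m=1$, $d\ge2$ and $f'>0$. Let $R(f)$ be the least $R\ge1$ for which (8) always holds, or infinity if there is none. Define

$$\alpha=\sup_{u\ne v}\frac{\min(|\log r|,|r-1|)}{|s|},\qquad \beta=\sup_{u\ne v}\frac{|s|}{\max(|\log r|,|r-1|)}.$$

Both are at least one, and both equal one exactly when $f\in\mathcal F$.

**Proposition 2.** *In this setting, $\alpha\beta/4\le R(f)\le\alpha\beta$. For $f(u)=e^u+e^{\sigma u}$ with $\sigma\ge1$, we have $R(f)=\alpha\beta=\sigma^2$.*

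**Proof.** Scale so that $f(u)=1$. For the upper bound, write $s=cs_0$ with $s_0\in[\log r,r-1]$ and $c\in[1/\alpha,\beta]$. Then

$$\ell_y(r)-\ell_y(1)=r-1-y\log r\ge(1-y)s_0.$$

Multiplying by $\alpha c\in[1,\alpha\beta]$ gives (9) with $B=\alpha$ and $R=\alpha\beta$.

For the lower bound, first put $y=r$ in (9):

$$B\,|r-1|\,|s|\ge\int_1^r\log x\,dx\ge\tfrac12|r-1|\min(|\log r|,|r-1|).$$

Hence $B\ge\alpha/2$. Next put $y=1/r$:

$$B\,|1-1/r|\,|s|\le R\,\frac{r^2-1-2\log r}{r}\le2R\,|1-1/r|\max(|\log r|,|r-1|).$$

The last step is the inequality $r^2-4r+3+2\log r\ge0$ for $r>1$, and $-2\log r\le1/r-r$ for $r<1$. Both follow by differentiation. Thus $B\beta\le2R$, and so $\alpha\beta\le4R$.

For the example, note that integrating $f'$ and $(\log f)'$ between $u$ and $v$ gives, for any $f$ in this setting,

$$\alpha,\beta\le\max\left\{\sup_{u<v}\frac{f'(u)}{f'(v)},\ \sup_{u<v}\frac{(\log f)'(v)}{(\log f)'(u)}\right\}. \tag{11}$$

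The function $e^u+e^{\sigma u}$ is convex and has $1\le(\log f)'\le\sigma$, so $\alpha\beta\le\sigma^2$.

Conversely, put $y=f(v)$ in (9), divide by $(f(v)-f(u))(v-u)$, and let $v\to\infty$. This gives $\sigma\le B(\log f)'(u)$, and letting $u\to-\infty$ gives $B\ge\sigma$. Next fix $u$ and $y$, divide (9) by $u-v$, and let $v\to-\infty$. This gives $B(y-f(u))(\log f)'(u)\le Ry$. Letting $y\to\infty$ and then $u\to\infty$ yields $R\ge B\sigma\ge\sigma^2$. □

If $f$ is bounded above, or bounded away from zero, then $\beta=\infty$. With unconstrained filters, the local maxima of such a model can therefore be worse than the optimum by any factor.

A limit on the operating range changes this, because the upper bound and (11) need only be checked on that range. Consider the logistic function $f(u)=1/(1+e^{-u})$, and require all fitted rates to be at most $\bar\lambda\in[1/2,1)$. This is a convex constraint on $K$. Since $f$ is log-concave and $f'=f(1-f)$, every local maximum of the constrained problem satisfies

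$$D(\hat K)\le\frac{\inf D}{\big(4\bar\lambda(1-\bar\lambda)\big)^2},$$

where the infimum is over the constraint set. For rates up to two thirds of saturation the factor is $81/64$, for every experiment and in every dimension.

## 8. Discussion

Under (A1) and (A2), with unconstrained filters and $d>m$, the cascade models that are free of spurious maxima for all data are concave models in other coordinates. A second effective filter, a saturating nonlinearity or a fitted change of shape is each enough to lose the guarantee. The threshold $d=m+1$ is exact, since energy models keep the guarantee below it. For fixed, positive $C^1$ nonlinearities and $d\ge2m$, convexity and log-concavity form the first member of a family of conditions $C(R)$, which measures exactly how much a local maximum can cost.

These are worst-case statements. The converse proofs choose inputs and durations freely. They do not show that spurious maxima are likely under a given stimulus ensemble, where results such as those of Mei *et al* (2018) point the other way for some models. The ratio in theorem 2 is most informative when the best deviance is small, as for repeated stimuli and a nearly correct model. Finally, we have not determined whether $d\ge2m$ in theorem 2 can be lowered to $d\ge m+1$ when there is more than one filter.
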